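# Log-Concave Fusion in Nearly Linear Time per Draw

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusion is the problem of sampling from a product of separately held sub-posteriors, each of which may involve only some of the parameters. Known methods deteriorate as the sub-posteriors become more numerous, more correlated or more conflicting, or as the total dimension grows. We show that for log-concave sub-posteriors, smooth or not, these features need affect the cost of a draw only through logarithms. After a polynomial set-up phase, each further independent draw requires $\tilde O(d_c)$ evaluations of a sub-posterior with $d_c$ parameters, and we prove a matching lower bound. When low-dimensional sub-models are joined along a chain or a tree, the entire arithmetic cost of a draw is nearly linear in their number, with no assumption on conditioning or decay of correlations. The proof rests on a new structural fact: the covariance of every log-concave Markov random field of small treewidth can be replaced, for sampling purposes, by a matrix with a sparse hierarchical square root.

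## 1 Introduction

The object of this paper is the density on $\mathbb R^d$ given by
$$f(x)\propto\prod_{c=1}^C f_c(x_{S_c}),\tag{1}$$
where the *sub-posterior* $f_c$ involves only the coordinates in a non-empty block $S_c$ of size $d_c$. We write $U_c=-\log f_c$. An *evaluation* of $f_c$ returns the value and a subgradient of $U_c$ at one point. We are given a tree decomposition (junction tree) in which every block lies in some bag, and $w$ denotes the size of the largest bag. One can always take $w=d$.

When every block contains all the coordinates, (1) is the posterior for data divided between $C$ machines. Partly overlapping blocks arise in Markov melding with product pooling (Goudie et al., 2019), in state-space models and in Markov random fields.

Consensus Monte Carlo (Scott et al., 2016) is biased for non-Gaussian sub-posteriors. The Fusion methods of Dai et al. (2019, 2023) remove this bias. Chan et al. (2023) identified the number, correlation, dimension and conflict of the sub-posteriors as obstacles to Fusion. They responded with covariance preconditioning and a divide-and-conquer hierarchy, and gave empirical evidence of robustness. They also proposed treating sub-models of differing dimension, with a hierarchy determined by the model. Whether the four obstacles can be provably removed was left open.

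The general sampling literature does not settle this. For log-concave targets, the cost of a draw after preprocessing is $\tilde O(d^2)$ evaluations of the whole product (Jia et al., 2021; Kook and Vempala, 2025; see also Liu et al., 2026). For a chain of $C$ small sub-models this is cubic in $C$. The recent polytope sampler of Gu et al. (2026) takes a nearly linear number of iterations, each involving every constraint. Faster gradient methods need bounds on a condition number (Vono et al., 2022; Chen et al., 2026; OpenAI, 2026), which can be large or infinite here. Nearly linear costs without such bounds are known for Gaussian models (Rue, 2001) and for *optimisation* (Dong et al., 2021, 2022).

We make three contributions. They concern $n$ draws whose *joint* law is within $\varepsilon$ of $f^{\otimes n}$ in total variation. The accuracy and the scale of the problem enter only through logarithms.

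1. **Evaluations.** For log-concave sub-posteriors on any blocks, $\tilde O((n+d^{3/2})d_c)$ evaluations of $f_c$ suffice, simultaneously for all $c$ (Theorem 4.1).
2. **Time.** After a polynomial set-up, each draw takes $\tilde O(w\sum_c d_c^2)$ arithmetic operations (Theorem 4.1). For bounded $w$ this is $\tilde O(C)$.
3. **Optimality.** Once $d_c$ exceeds a polylogarithmic threshold, every algorithm needs $\tilde\Omega(nd_c)$ evaluations of $f_c$, even if $f_c$ is the only factor (Theorem 4.2). In the worst case, therefore, a draw from the product costs such a party essentially no more than a draw from its own sub-posterior.

Section 2 constructs the sampler from a preconditioner, and Section 3 constructs the preconditioner. Section 4 supplies the set-up phase and states the main theorems. Section 5 gives examples. Proofs are in the appendices, and Appendix A records the ideas and results taken from elsewhere.

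## 2 A reflective approach to Fusion

**Condition 2.1.** Each $U_c$ is convex and $R$-Lipschitz, the product in (1) is integrable, and $\mathbb E_f|X|^2\le R^2$, for a known $R\ge1$.

The individual $f_c$ need not be integrable. Only $\log R$ affects the cost, so very steep penalties are allowed. We count operations in the real-number model, with exact linear algebra and unit-cost scalar random variates. The symbols $\lesssim$ and $O(1)$ hide absolute constants. We write $G$ for a fresh standard Gaussian vector and $\gamma$ for its law.

Give each sub-posterior one auxiliary coordinate. For $y=(x,s)\in\mathbb R^N$, $N=d+C$, define the *slack* $e_c(y)=s_c-U_c(x_{S_c})$ and the open convex sets $\mathcal K_c=\{e_c>0\}$ and $\mathcal K=\bigcap_c\mathcal K_c$. The extended target is the log-concave measure
$$\mu(\mathrm dy)\propto e^{-\sum_c s_c}\,\mathbf 1_{\mathcal K}(y)\,\mathrm dy .$$
Under $\mu$, $x$ has density $f$, and the slacks are standard exponentials independent of each other and of $x$. Let $\Sigma=\operatorname{Cov}(\mu)$ and $\bar S_c=S_c\cup\{d+c\}$. Square brackets denote principal submatrices.

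**Definition 2.1.** A matrix $W$ with $N$ rows and no zero columns is a *$(\kappa,r)$-preconditioner* if $\Lambda=WW^\top$ satisfies $\Lambda\succeq\Sigma$ and, for every $c$:

- $\Lambda[\bar S_c]\preceq\kappa\,\Sigma[\bar S_c]$;
- at most $r$ columns of $W$ have a non-zero entry in the rows $\bar S_c$.

Fix such a $W$, and a number $M\ge\max(N,R,\kappa)$ exceeding a large absolute constant. We describe the sampler in the coordinates $\Lambda^{-1/2}(y-\mathbb E_\mu y)$. Its implementation needs neither the mean nor $\Lambda^{-1/2}$. In these coordinates $\mu\propto e^{-\langle\theta,y\rangle}\mathbf 1_{\mathcal K}$ is centred with covariance at most $I$. Since $\operatorname{Tr}\Lambda\le\kappa\operatorname{Tr}\Sigma\le M^{O(1)}$, both $|\theta|$ and the Lipschitz constants of the slacks are $M^{O(1)}$.

The tuning parameters are
$$T=a_1\log M,\qquad \sigma=M^{-a_2},\qquad h=2^{-\lceil a_3\log M\rceil},\qquad \lambda=\lceil a_4\log M\rceil,$$
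where $a_1,\dots,a_4$ are sufficiently large absolute constants, chosen in that order. Exponents written $M^{O(1)}$ do not depend on them.

### 2.1 The ideal dynamics

Let $\nu_c(y)=-\nabla e_c(y)$, which is non-zero and depends only on $x$. Let $\mathcal R_c$ be reflection in the hyperplane $\nu_c(y)^\perp$. For a velocity $v$, put
$$\Delta(v)=hv-\tfrac12h^2\theta,\qquad \mathcal I(y,v)=\{c:y+\Delta(v)\notin\mathcal K_c\}.$$
One step of the dynamics is
$$\Phi(y,v)=\begin{cases}(y+\Delta(v),\,v-h\theta)&\text{if }\mathcal I(y,v)=\emptyset\quad\text{(a flight)},\\ (y,\mathcal R_cv)&\text{if }\mathcal I(y,v)=\mathcal I(y,-\mathcal R_cv)=\{c\}\quad\text{(a reflection)},\\ (y,-v)&\text{otherwise.}\end{cases}$$
A step is *regular* if it is a flight, or a reflection with $e_c(y)\le h\langle\nu_c,v\rangle$.

**Proposition 2.1.** *The map $\Phi$ preserves $\mu\otimes\gamma$. Under this measure, a step fails to be a flight with probability at most $M^{O(1)}h$, and fails to be regular with probability at most $M^{O(1)}h^2$.*

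*Proof.* See Appendix B. ∎

An *ideal sweep* from $Y_0\sim\mu$ draws $V_0\sim\gamma$ and a geometric variable $J\in\{0,1,\dots\}$ with mean $T/h$, and sets
$$(Y,V)=\Phi^J(Y_0,V_0),\qquad \tilde Y=Y+\sigma G.$$
The law $\tilde\mu$ of $\tilde Y$ differs slightly from $\mu$. To finish the sweep, apply to $\tilde Y$ the Markov kernel of a fixed maximal coupling of $\tilde\mu$ with $\mu$, and call the result $Y_1$. This last correction is used only in the analysis.

### 2.2 Loss of information

To make successive draws independent in total variation, the chain must forget its exact starting point. A spectral gap alone would cost a further factor of the dimension, so we work with the mutual information $I$.

Isotropic log-concave measures need not satisfy Talagrand's transport inequality. They do satisfy it on average over any decomposition of the measure. Write $\mathcal L$ for law and $\mathcal W_2$ for the quadratic Wasserstein distance.

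**Proposition 2.2.** *Let $Y$ have a log-concave density on $\mathbb R^N$, $N\ge2$, with covariance at most $I$. For every random variable $Z$ and every $M\ge\max(N,3)$,*
$$\mathbb E\,\mathcal W_2^2\big(\mathcal L(Y\mid Z),\mathcal L(Y)\big)\le a_0(\log M)^2\,I(Z;Y)+1/M,$$
*where $a_0$ is an absolute constant.*

*Proof.* See Appendix C. ∎

**Theorem 2.1.** *Let $Y_0\sim\mu$ be jointly distributed with any random variable $Z$, and perform an ideal sweep with fresh randomness. Then*
$$I(Z;Y_1)\le\min\Big\{\tfrac67I(Z;Y_0)+M^{-3},\ \tfrac N2\log(1+\sigma^{-2})\Big\}.$$

*Proof.* See Appendix D. ∎

### 2.3 Methodology

A sweep has about $T/h$ steps, far too many to examine individually. Instead, each sub-posterior uses a randomised test to excuse itself from a whole window of steps. With high probability the conclusion remains valid despite the reflections caused by other sub-posteriors during that window.

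> **Algorithm 1:** $\texttt{draw}(y,W)$. Repeat the following $\lambda$ times, then return $y$.
>
> 1. Draw $v\sim\gamma$ and $J$ as above. For each $c$, declare the windows $[i/h,(i+1)/h)$, $i\ge0$, to be pending.
> 2. For $j=0,\dots,J-1$:
>    - (a) While some $c$ has a pending window that starts at $j$, remove it and let $k$ be its length. Test whether the points $y\pm32\lambda khG_i$, $i\le\lambda$, all lie in $\mathcal K_c$.
>      - If the test fails and $k>1$, make both halves of the window pending.
>      - If it fails and $k=1$, flag $c$ for this step when $y+\Delta(v)\notin\mathcal K_c$.
>    - (b) If nothing is flagged, perform a flight. If only $c$ is flagged, set $v\leftarrow\mathcal R_cv$. Otherwise abort.
> 3. Set $y\leftarrow y+\sigma G$.

Runs of steps in which no pending window starts are skipped in constant time, as explained in Appendix E.

**Theorem 2.2.** *Run Algorithm 1 from $Y\sim\mu$. There are a vector $Y'\sim\mu$ independent of $Y$, and an event $\mathcal G$ of probability at least $1-1/M$ on which the output equals $Y'$. Moreover,*
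$$\mathbb E[\text{evaluations of }f_c;\mathcal G]\le\sqrt\kappa\,d_c(\log M)^{O(1)},\qquad \mathbb E[\text{operations};\mathcal G]\le\sqrt\kappa\,r\sum_cd_c^2\,(\log M)^{O(1)}.$$

*Proof.* See Appendix E. ∎

## 3 A divide-and-conquer approach to preconditioning

The choice $W=\Sigma^{1/2}$ is generally dense, so each reflection would take time of order at least $N$. In a Gaussian Markov field, sparsity comes from the zeros of the precision matrix. In our setting the precision matrix need have no zeros, and the covariance across a single separating variable can have arbitrarily large rank. Log-concavity nevertheless limits how much a small separator can explain.

**Proposition 3.1.** *Let $Y$ be isotropic and log-concave in $\mathbb R^N$, $N\ge2$, and let $Y'$ be its projection onto a $k$-dimensional subspace. Then $\mathbb E|\mathbb E[Y\mid Y']|^2\lesssim k\log^3N$.*

*Proof.* See Appendix F. ∎

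We apply this along a hierarchy determined by the model. Join two of the $N$ coordinates when they share a set $\bar S_c$. This graph has a tree decomposition with bags of size at most $w+1$. By the standard separator property, any vertex set $A$ splits as $B\sqcup A'\sqcup A''$, where $|B|\le w+1$, both $|A'|$ and $|A''|$ are at most $\frac23|A|$, and no edge joins $A'$ to $A''$.

Splitting recursively from the full set gives a binary tree of sets $A_v$ and separators $B_v$. It has $L=O(\log N)$ generations. At each node we retain only the few directions strongly correlated with the outside.

**Theorem 3.1.** *From any $\hat\Sigma$ with $(1-\frac1{8L})\Sigma\preceq\hat\Sigma\preceq(1+\frac1{8L})\Sigma$, one can compute in $N^{O(1)}$ operations a $(\kappa,r)$-preconditioner with $\kappa=7L$ and $r\lesssim w\log^7N$.*

*Proof.* See Appendix F. ∎

## 4 Implementation and cost

Fix $n\ge1$ and $\varepsilon\in(0,1)$. Put $M_0=2dCRn/\varepsilon$, and let $M$ be a sufficiently large absolute power of $M_0$. From now on $\tilde O$ hides powers of $\log M_0$.

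### 4.1 Estimating the covariance

Although $\Sigma$ has $d+C$ rows, the number of draws needed to estimate it is essentially independent of $C$. Let $\xi(x)=(x,(U_c(x_{S_c}))_c)$. Given independent draws $X_i,X_i'$ from $f$, set
$$\hat\Sigma=\frac1{2m}\sum_{i=1}^m\big(\xi(X_i)-\xi(X_i')\big)\big(\xi(X_i)-\xi(X_i')\big)^\top+\operatorname{diag}(0_d,I_C).\tag2$$

**Proposition 4.1.** *For some $m=\tilde O(d)$, the estimate (2) satisfies the hypothesis of Theorem 3.1 with probability at least $1-1/M$.*

*Proof.* See Appendix G. ∎

### 4.2 The complete algorithm

The draws required by (2) come from tempering. Put $R_1=2R\sqrt{n/\varepsilon}$ and $R_2=2dCR$. Append the $d$ known one-dimensional potentials $R_2(|x_i|-R_1)_+$ as extra factors, and let $U$ be the sum of all the potentials. Write $f^{(\beta)}\propto e^{-\beta U}$. Everything above is applied to this tempered model.

> **Algorithm 2:** $\texttt{fusion}(n,\varepsilon)$.
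>
> 1. Set $\beta=1/(dR_1R_2)$. Obtain $2m+1$ draws from $f^{(\beta)}$ by rejection from the density proportional to $\exp\{-(1-\frac1{2d})|x|_1/(dR_1)\}$.
> 2. Use $2m$ of the draws to form (2), and compute $W$ by Theorem 3.1. Give the remaining draw fresh exponential slacks. Starting there, repeated calls to Algorithm 1 produce a stream of draws.
> 3. If $\beta=1$, return the $x$-components of $n$ draws from the stream.
> 4. Put $\beta'=\min\{1,\beta+\beta/(64\lambda\sqrt d)\}$. Take a reference draw $X_0$ and $100m$ further draws $X$ from the stream. Accept each $X$ with probability $\min\{1,e^{-1-(\beta'-\beta)(U(X)-U(X_0))}\}$.
> 5. Keep the first $2m+1$ accepted draws, aborting if there are too few. Set $\beta\leftarrow\beta'$ and go to Step 2.
>
> The run also aborts once its total cost reaches $M^{1/4}$. An aborted run returns arbitrary points.

**Theorem 4.1.** *Under Condition 2.1, the output of Algorithm 2 is within $\varepsilon$ of $f^{\otimes n}$ in total variation. In expectation, it uses*

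*(a) $\tilde O\big((n+d^{3/2})\,d_c\big)$ evaluations of $f_c$, for every $c$;*

*(b) $\tilde O\big(nw\sum_cd_c^2+(d+C)^{O(1)}\big)$ arithmetic operations.*

*Proof.* See Appendix G. ∎

### 4.3 Optimality

The following bound counts all evaluations, so no amount of preprocessing avoids it.

**Theorem 4.2.** *There is an absolute constant $a$ with the following property. Fix blocks covering $\{1,\dots,d\}$, an integer $n\ge1$, and an index $c$ with $d_c\ge a\log^3(2nd_c)$. Suppose an algorithm's output is within $1/2$ of $f^{\otimes n}$ in total variation for every model on these blocks that satisfies Condition 2.1 with $R=ad^2$. Then on some such model its expected number of evaluations of $f_c$ is at least*
$$\frac{nd_c}{a\log^2(2nd_c)}.$$

*Proof.* See Appendix H. ∎

## 5 Examples

All models in this section are assumed to satisfy Condition 2.1.

**5.1 Chains of sub-models.** Consider $C$ states in $\mathbb R^p$, with a log-concave factor on each consecutive pair. Examples include linear state-space models with Laplace innovations and logistic observations. Here $w=d_c=2p$, so a whole trajectory costs $\tilde O(Cp^3)$ operations after set-up. Up to logarithms, this is the cost of one pass of the Kalman filter. The model need not forget its initial condition.

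**5.2 Global and local parameters.** Suppose each of $C$ studies has $p$ parameters of its own and $p$ parameters common to all. The total dimension is $(C+1)p$, yet each study performs only $\tilde O(p)$ evaluations per draw. If all parameters are common, as in Chan et al. (2023), each party performs $\tilde O(nd+d^{5/2})$ evaluations in total, including the set-up.

**5.3 Spatial fields.** For convex pair potentials on a planar lattice with $d$ sites, $w=O(\sqrt d)$. A draw costs $\tilde O(d^{3/2})$ operations and polylogarithmically many evaluations of each potential.

## 6 Conclusion

For log-concave sub-posteriors, the number of evaluations that a party must contribute to a draw is governed by its own dimension. The arithmetic cost is governed, in addition, by the width of the model. Correlation and conflict affect both only through $\log R$.

The result has limitations. The set-up is polynomial, and we have not shown that the first draw can be obtained in nearly linear time. The draws are accurate to any $\varepsilon$ at polylogarithmic cost, but they are not perfect samples. Reflections are processed sequentially, so we do not reduce the number of communication rounds. Finally, the logarithmic factors are large, and we make no claim about practical performance.

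## Appendix A: Connections with earlier work

The map $\Phi$ adapts the inside-reflection rule of Neal (2003), a relative of the billiard walk (Gryazina and Polyak, 2014). Relaxation times of reflected dynamics were bounded by Eberle and Lörler (2024) and Liu et al. (2026). The latter simulate such dynamics with $\tilde O(d^2)$ membership queries per unit time.

Pairing the velocity with a Brenier displacement, as in Appendix D, is the idea of Lu (2026). It was developed for Hamiltonian Monte Carlo by Monmarché and Wang (2026) and Mitra et al. (2026). Their geometric rates assume a log-Sobolev or Talagrand inequality, which Proposition 2.2 replaces. That proposition is related to the Gaussian comparison of Eldan and Lehec (2014). Its proof uses the proximal chain (Lee et al., 2021) and entropy conservation under localisation (Chen and Eldan, 2022). Liang et al. (2025) used mutual information to measure dependence between draws.

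Our windows are motivated by the path layers of Fusion, and by the skipping of distant constraints in Mangoubi and Vishnoi (2019). The event queue follows Bouchard-Côté et al. (2018). Section 3 combines nested dissection (George, 1973) with hierarchical low-rank approximation (Hackbusch, 1999). Dong et al. (2021) use a related multiscale representation, and Dong et al. (2022) use one epigraph variable per factor. Tempering with repeated rounding is due to Lovász and Vempala (2006). Goyal et al. (2015) proved a linear membership-query lower bound for a single draw.

Besides textbook facts, we use the following results.

**(A1)** Affine images and independent sums of log-concave vectors are log-concave. A log-concave vector $X$ satisfies $\mathbb E\exp\{|X|/(a\mathbb E|X|)\}\le2$ for an absolute $a$ (Borell's lemma).

**(A2)** If $e^{-\psi}$ is an isotropic log-concave density on $\mathbb R^k$, then $\psi(z)-\inf\psi\lesssim k$ for $|z|\le1/9$ (Lovász and Vempala, 2007, Theorem 5.14).

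**(A3)** Let $Y$ be isotropic and log-concave in $\mathbb R^N$, $N\ge2$, and let $\Gamma_t=\operatorname{Cov}(Y\mid tY+\sqrt t\,G)$. For an absolute $a$ and all $0<t\le1/(a\log^2N)$, we have $\mathbb P(\|\Gamma_t\|>2)\le e^{-1/(at)}$ (Klartag and Lehec, 2024; see also Bizeul and Klartag, 2025, Proposition 2.3).

**(A4)** If $X$ has log-concave density $e^{-\psi}$ on $\mathbb R^d$, then $\mathbb P(|\psi(X)-\mathbb E\psi(X)|\ge t\sqrt d)\le2e^{-t/16}$ (Bobkov and Madiman, 2011).

**(A5)** Between densities $\rho$ and $\rho'$ with finite second moments, the optimal map $\mathcal T$ is the gradient of a convex function. Its almost-everywhere derivative $H$ satisfies $\rho=(\rho'\circ\mathcal T)\det H$, $\rho$-almost everywhere (Brenier's theorem; McCann, 1997).

**Lemma A.1.** *Let $X$ have a log-concave density on $\mathbb R^k$. Let $\zeta$ be an independent centred Gaussian with $\operatorname{Cov}\zeta\preceq t^2\operatorname{Cov}X$. Then $\operatorname{TV}(X+\zeta,X)\lesssim kt$.*

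*Proof.* We may assume that $X$ is isotropic and, by approximation, that its density $p=e^{-\psi}$ is smooth and positive. The distance is at most $\mathbb E\int|\langle\nabla p,\zeta\rangle|\le t\,\mathbb E|\nabla\psi(X)|$. Apply the tangent inequality for $\psi$ at $x$ to the point $z=\nabla\psi(x)/(9|\nabla\psi(x)|)$. With (A2), this gives
$$|\nabla\psi(x)|/9\le\langle\nabla\psi(x),x\rangle+O(k).$$
Finally, $\mathbb E\langle\nabla\psi(X),X\rangle=k$ by integration by parts. ∎

## Appendix B: Proof of Proposition 2.1

Follow $\Phi$ by reversal of the velocity. On the set of flights, the composition is
$$(y,v)\mapsto(y+\Delta(v),\,h\theta-v).$$
Since $\Delta(h\theta-v)=-\Delta(v)$, this is an involution of that set. It preserves Lebesgue measure and $\langle\theta,y\rangle+|v|^2/2$. On the set of reflections at $c$, the composition is $v\mapsto-\mathcal R_cv$, an orthogonal involution of that set for each $y$. Elsewhere it is the identity. Invariance follows.

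We have $c\in\mathcal I(y,v)$ exactly when
$$e_c(y)\le e_c(y)-e_c(y+\Delta(v))=:h\langle\nu_c,v\rangle+b_c(x,v).$$
The right side depends only on $(x,v)$, and its modulus is at most $\eta:=M^{O(1)}h(1+|v|)$. Given $(x,v)$, the slacks are independent with densities at most one. This proves the first probability bound.

For a fixed displacement $u$ in the original $x$-coordinates, convexity gives
$$0\le U_c(x+u)-U_c(x)-\langle\nabla U_c(x),u\rangle\le\langle\nabla U_c(x+u)-\nabla U_c(x),u\rangle.$$
The mean of the last expression under $f$ is at most $R|u|\int|f(x-u)-f(x)|\,\mathrm dx\le CR^2|u|^2$. The quantity $b_c$ is such a remainder minus $h^2\langle\nu_c,\theta\rangle/2$. Hence $\mathbb E|b_c|\le M^{O(1)}h^2$.

Put $\bar v=-\mathcal R_cv$. Then $(x,\bar v)$ has the same law as $(x,v)$, and $\langle\nu_c,\bar v\rangle=\langle\nu_c,v\rangle$. At an irregular step, either two slacks are at most $\eta$, or for some $c$
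$$|e_c-h\langle\nu_c,v\rangle|\le|b_c(x,v)|+|b_c(x,\bar v)|.$$
Each alternative has probability at most $M^{O(1)}h^2$. ∎

## Appendix C: Proof of Proposition 2.2

Linear contractions do not increase $\mathcal W_2$, so we may assume that $Y$ is isotropic. The left side is at most $2N$, so we may also assume that $I_0:=I(Z;Y)\le2N$.

**A noisy observation loses information.** Let $O_t=tY+B_t$, with $B$ an independent Brownian motion. Let $m_t,\Gamma_t$ be the conditional mean and covariance of $Y$ given $O$ up to time $t$. Let $m_t',\Gamma_t'$ be the same quantities given also $Z$. The filtering equations are
$$\mathrm dm=\Gamma(\mathrm dO-m\,\mathrm dt),\qquad \mathrm dm'=\Gamma'\,\mathrm dB',$$
where $B'=O-\int m'\,\mathrm dt$ is a Brownian motion in the larger filtration. Thus $u=m'-m$ satisfies
$$\mathrm du=-\Gamma u\,\mathrm dt+(\Gamma'-\Gamma)\,\mathrm dB'.$$
All these processes have bounded moments, by (A1) and Jensen's inequality. With $g(t)=\mathbb E|u_t|^2$, Itô's formula and Cauchy–Schwarz give
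$$g'(t)\ge-2\,\mathbb E\langle u_t,\Gamma_tu_t\rangle\ge-4g(t)-O(N^2)\,\mathbb P(\|\Gamma_t\|>2)^{1/2}.$$

Take $\tau=1/(a\log^2M)\le1/8$. By (A3), on $[0,2\tau]$ the last term has modulus at most $\eta$, where $\eta$ is any prescribed negative power of $M$, provided $a$ is large enough. Therefore $g(t+\tau)\ge g(t)/2-\eta$ for $t\le\tau$.

The formula relating mutual information to mean-square error in a Gaussian channel gives
$$I(Z;O_t)=I(Y;O_t)-I(Y;O_t\mid Z)=\tfrac12\int_0^tg.$$
Hence $I_0\ge I(Z;O_{2\tau})\ge\frac32I(Z;O_\tau)-\eta$, and so
$$I(Z;O_\tau)\le\tfrac23I_0+\eta.\tag3$$

**Iteration.** Put $Y_0=Y$. Obtain $Y_{k+1}$ by forming a fresh observation $O=\tau Y_k+\sqrt\tau G$ and sampling from $\mathcal L(Y_k\mid O)$. Every $Y_k$ has the law of $Y$. By (3), $I_k:=I(Z;Y_k)\le(2/3)^kI_0+3\eta$.

The measure $\mathcal L(Y_k\mid O)$ is $\tau$-strongly log-concave, so it satisfies Talagrand's inequality $\mathcal W_2^2\le(2/\tau)\mathrm{KL}$. By convexity of $\mathcal W_2^2$ under mixtures,
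$$\mathbb E\,\mathcal W_2^2\big(\mathcal L(Y_k\mid Z),\mathcal L(Y_{k+1}\mid Z)\big)\le\frac2\tau I(Z;Y_k\mid O)\le\frac2\tau I_k.$$
A maximal coupling, Cauchy–Schwarz and Pinsker's inequality also give
$$\mathbb E\,\mathcal W_2^2\big(\mathcal L(Y_k\mid Z),\mathcal L(Y)\big)\lesssim NI_k^{1/4}.$$

Choose $k=O(\log(N/\eta))$ with $I_k\le4\eta$. By the triangle inequality, the square root of the quantity to be bounded is at most
$$\sqrt{2/\tau}\,\big(6\sqrt{I_0}+k\sqrt{3\eta}\big)+O(\sqrt N\eta^{1/8}).$$
Square this and take $\eta$ small enough. ∎

## Appendix D: Proof of Theorem 2.1

The second bound follows from $I(Z;Y_1)\le I(Y;\tilde Y)$ and the capacity of the Gaussian channel. For the first, assume that $I_0=I(Z;Y_0)$ is finite. Put $I_1=I(Z;\tilde Y)$ and $I_V=I(V;Z,\tilde Y)$. By Proposition 2.1, $V\sim\gamma$ is independent of $\tilde Y$. Hence
$$I_1+I_V=I(Z;\tilde Y,V)\le I_0.\tag4$$
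As $I(Z;Y_1)\le I_1$, it suffices to bound $I_1$.

**Step 1: a transport map.** Let $\mathcal T$ be the optimal map from $\mathcal L(\tilde Y\mid Z)$ to $\mu$, chosen measurably in $Z$. Let $H$ be its derivative at $\tilde Y$. With $\mathsf h$ denoting differential entropy, (A5) gives
$$\mathbb E\log\det H=\mathsf h(Y)-\mathsf h(\tilde Y\mid Z).$$

To compare $\mathsf h(\tilde Y)$ with $\mathsf h(Y)$, extend the density $e^{-e}$ of each slack to $e<0$ by $e^{e/\sqrt\sigma}$, and renormalise. This gives a density $q$ on $\mathbb R^N$ equal to $(1+\sqrt\sigma)^{-C}\mu$ on $\mathcal K$. Its logarithm is $M^{O(1)}/\sqrt\sigma$-Lipschitz. Thus
$$\mathsf h(\tilde Y)\le-\mathbb E\log q(\tilde Y)\le\mathsf h(Y)+M^{O(1)}\sqrt\sigma,$$
and so
$$\mathbb E\log\det H\ge I_1-M^{O(1)}\sqrt\sigma.\tag5$$

Define $\bar{\mathcal T}(y)=\mathbb E_G\mathcal T(y+\sigma G)$ and $b=(\mathbb E_G|\mathcal T(Y+\sigma G)|^8)^{1/8}$. Since $\mathcal T(\tilde Y)\sim\mu$, we have $\mathbb Eb^8\lesssim N^4$. Differentiating the Gaussian kernel and using Hölder's inequality gives, for all $u$,
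$$\|\nabla^j\bar{\mathcal T}(Y+u)\|\lesssim\sigma^{-j}e^{2|u|^2/\sigma^2}b,\qquad j=0,1,2.\tag6$$
By convexity of $\mathcal K$, $\bar{\mathcal T}$ takes values in its closure. Since $\mathcal T$ is monotone, Fatou's lemma applies to its difference quotients and gives
$$\mathbb E\langle V,\nabla\bar{\mathcal T}(Y)V\rangle\ge\mathbb E\langle V,HV\rangle.\tag7$$

**Step 2: a balance identity.** Put $\Psi(y,v)=\langle v,\bar{\mathcal T}(y)-y\rangle$ and $p=h/(T+h)$. Because $J$ is geometric,
$$\mathcal L(Z,Y,V)=p\,\mathcal L(Z,Y_0,V_0)+(1-p)\,\mathcal L(Z,\Phi(Y,V)).$$
The function $\Psi$ is integrable under the left side, hence under both laws on the right. Also $\mathbb E\Psi(Y_0,V_0)=0$, as $V_0$ is symmetric and independent of $(Z,Y_0)$. Therefore $\delta\Psi=\Psi(\Phi(Y,V))-\Psi(Y,V)$ satisfies
$$\mathbb E\,\delta\Psi=\frac hT\,\mathbb E\Psi(Y,V)=\frac hT\,\mathbb E\langle V,\mathcal T(\tilde Y)-\tilde Y\rangle.\tag8$$

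**Step 3: a lower bound on the increment.** Let
$$D=\langle V,\nabla\bar{\mathcal T}(Y)V\rangle-|V|^2-\langle\theta,\bar{\mathcal T}(Y)-Y\rangle,$$
$$\Xi=M^{O(1)}\sigma^{-2}(1+|V|)^3e^{2|\Delta(V)|^2/\sigma^2}(1+b+|Y|).$$
Since $h/\sigma$ is a sufficiently small power of $M$, Hölder's inequality gives $\|\Xi\|_{L^4}\le M^{O(1)}\sigma^{-2}$. There are three cases.

- At a flight, Taylor's formula and (6) give $\delta\Psi\ge hD-h^2\Xi$.
- At a regular reflection, concavity of $e_c$ and $e_c(\bar{\mathcal T}(Y))\ge0$ give $\langle\nu_c,\bar{\mathcal T}(Y)-Y\rangle\le e_c(Y)\le h\langle\nu_c,V\rangle$. In particular $\langle\nu_c,V\rangle>0$, and
$$\delta\Psi=-2\frac{\langle\nu_c,V\rangle}{|\nu_c|^2}\langle\nu_c,\bar{\mathcal T}(Y)-Y\rangle\ge-2h|V|^2\ge hD-h\Xi.$$
- At an irregular step the position is unchanged, and $\delta\Psi\ge hD-\Xi$.

Proposition 2.1 and Hölder's inequality now give $\mathbb E\,\delta\Psi\ge h\,\mathbb ED-M^{O(1)}\sigma^{-2}h^{3/2}$. The last term of $D$ has mean zero, since $\mathbb E\bar{\mathcal T}(Y)=\mathbb EY$. With $u=(\mathcal T(\tilde Y)-\tilde Y)/T$, (7) and (8) yield
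$$\mathbb E\langle V,HV\rangle-N\le\mathbb E\langle V,u\rangle+M^{O(1)}\sigma^{-2}\sqrt h.\tag9$$

**Step 4: conclusion.** Both $H$ and $u$ are functions of $(Z,\tilde Y)$. Apply the variational formula for relative entropy to $\mathcal L(V\mid Z,\tilde Y)$, using the log-densities of $\mathcal N(0,H^{-1})$ and $\mathcal N(u,I)$ with respect to $\gamma$. This gives
$$\mathbb E\langle V,HV\rangle-N\ge\mathbb E\log\det H-2I_V,\qquad \mathbb E\langle V,u\rangle\le I_V+\tfrac12\mathbb E|u|^2.$$

Apply Proposition 2.2 to $\tilde Y/\sqrt2$ with $M^4$ in place of $M$, and use $\mathcal W_2^2(\tilde\mu,\mu)\le\sigma^2N$. For large $a_1$ we obtain $\mathbb E|u|^2\le I_1+M^{-4}+\sigma^2N$. Together with (5) and (9), this gives
$$\tfrac12I_1\le3I_V+M^{-4}+M^{O(1)}\big(\sqrt\sigma+\sigma^{-2}\sqrt h\big)\le3I_V+M^{-3}.$$
Substituting $I_V\le I_0-I_1$ from (4) completes the proof. ∎

## Appendix E: Proof of Theorem 2.2

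Run $\lambda$ ideal sweeps, and apply Theorem 2.1 with $Z$ equal to the input. The second bound there handles the first sweep, and the first bound handles the rest. The final mutual information is at most $8M^{-3}$. By Pinsker's inequality and maximal coupling, the ideal output equals an independent $Y'\sim\mu$ except with probability $2M^{-3/2}$.

We show that Algorithm 1 reproduces these sweeps. Here $(Y_j,V_j)$ denotes the state after $j$ steps of an ideal sweep. It has law $\mu\otimes\gamma$ and is independent of $J$. For the analysis, attach an independent test to every $c$ and every dyadic window of length at most $1/h$ that starts before $J$.

**A local seminorm.** Fix $c$. For $y\in\mathcal K_c$, let
$$\|u\|_y=\inf\{t>0:y\pm u/t\in\mathcal K_c\},\qquad\omega(y)=\mathbb E\|G\|_y.$$
Comparison with a norming linear functional gives $\|u\|_y\le\sqrt{\pi/2}\,\omega(y)|u|$. Gaussian concentration and the Paley–Zygmund inequality then give
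$$\mathbb P\big(\|G\|_y>\lambda\omega(y)\big)\le e^{-(\lambda-1)^2/\pi},\qquad\mathbb P\big(\|G\|_y\ge\omega(y)/2\big)\ge\tfrac1{12}.\tag{10}$$

If $\|y'-y\|_y\le1/2$, then $y'\in\mathcal K_c$ and
$$\tfrac12\|u\|_{y'}\le\|u\|_y\le2\|u\|_{y'}.\tag{11}$$
The first inequality follows from the triangle inequality. For the second, $y\pm u/2$ is the midpoint of $y'\pm u$ and $2y-y'\in\mathcal K_c$.

**Correctness.** By (10), Proposition 2.1 and union bounds, the following hold in all sweeps except with probability $M^{-2}$.

1. Every step is regular.
2. $\|V_j\|_{Y_j}\le\lambda\omega(Y_j)$ for every step and every $c$.
3. Whenever a window of length $k$ passes its test at $y$, we have $kh\,\omega(y)\le1/(16\lambda)$.
4. The final correction of a sweep does not move the point.

For item 3, a window violating the inequality passes with probability at most $(11/12)^\lambda$. For item 4, translating $\mu$ by $u$ changes the $x$-marginal, and each conditional law of $s_c$, by at most $M^{O(1)}|u|$ in total variation. Hence $\operatorname{TV}(\tilde\mu,\mu)\le M^{O(1)}\sigma$.

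Suppose a window of length $k$ passes at $y$. Item 2 and $h|\theta|\le1$ give $\|\Delta(V_j)\|_{Y_j}\le2h\lambda\omega(Y_j)$. As long as $\|Y_j-y\|_y\le1/2$, (11) and item 3 give
$$\|\Delta(V_j)\|_y\le8h\lambda\omega(y)\le\frac1{2k}.$$
Each step either moves by $\Delta(V_j)$ or does not move. By induction, $Y_j+\Delta(V_j)\in\mathcal K_c$ at all $k$ steps of the window. The flagged set is therefore always $\mathcal I(Y_j,V_j)$, and by items 1 and 4 the algorithm agrees with the ideal sweeps. Let $\mathcal G$ be the event that items 1–4 hold and the ideal output equals $Y'$.

**Evaluations.** Membership of $\mathcal K_c$ depends only on the $d_c+1$ original coordinates in $\bar S_c$. Their marginal law is log-concave. By Lemma A.1 and Definition 2.1, a test of length $k$ fails with probability $O(\lambda^2kh\sqrt\kappa\,d_c)$.

The expected number of windows of length $k$ is at most $T/(kh)+1\le2T/(kh)$. Summing over dyadic $k$, the expected number of failures for $c$ in one sweep is
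$$O\big(\lambda^2T\sqrt\kappa\,d_c\log(1/h)\big).$$
The algorithm tests only the initial windows and the halves of failed ones. Each test, with any ensuing reflection, uses $O(\lambda)$ evaluations. This proves the first cost bound.

**Operations.** Within a sweep, store the position in the original coordinates as $y_0+Wq$ and the velocity as $Wp$. Start with $q=0$ and $p$ standard Gaussian. Let $\vartheta=W^\top(0_d,\mathbf 1_C)$. A flight is
$$(q,p)\mapsto(q+hp-h^2\vartheta/2,\ p-h\vartheta).$$
A reflection at $c$ reflects $p$ in the hyperplane orthogonal to $W^\top\nabla e_c$, with the gradient taken in the original coordinates. Since $\Lambda^{-1/2}W$ has orthonormal rows, these are the moves of Algorithm 1.

Keep one global count of flights. For each coordinate $i$, store $(q_i,p_i)$ and the count at its last update. Flights act on the coordinates separately and compose in closed form, so any coordinate can be brought up to date in constant time.

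A test or reflection for $c$ touches at most $r$ coordinates and costs $O(\lambda d_cr)$. A priority queue holds the next pending window of each $c$, and the intervening flights only advance the count. Starting and ending a sweep cost $O(Nr)$, and $N\le2\sum_cd_c$. Multiplying by the expected numbers of tests and sweeps proves the second bound. ∎

## Appendix F: Proofs of Proposition 3.1 and Theorem 3.1

*Proof (Proposition 3.1).* Assume $k\ge1$, and write $Y=(Y',Y'')$ in orthonormal coordinates. Let $\phi(Y')=\mathbb E[Y''\mid Y']$. The quantity to be bounded is $k+\mathbb E|\phi(Y')|^2$.

Put $Z=Y'+N^{-5}G$. Then $I(Z;Y)\lesssim k\log N$. The distance between two means is at most $\mathcal W_2$, so Proposition 2.2 gives
$$\mathbb E|\mathbb E[Y''\mid Z]|^2\lesssim k\log^3N.$$

To remove the noise, let $\psi=\phi\mathbf 1\{|\phi|\le N\}$ and $F(y',y'')=2\langle y'',\psi(y')\rangle-|\psi(y')|^2$. Then
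$$\mathbb EF(Z,Y'')\le\mathbb E|\mathbb E[Y''\mid Z]|^2,\qquad \mathbb EF(Y',Y'')=\mathbb E|\psi(Y')|^2\ge\mathbb E|\phi(Y')|^2-\frac{\mathbb E|Y|^4}{N^2}.$$
The last fraction is $O(1)$. By Lemma A.1, the laws of $(Z,Y'')$ and $(Y',Y'')$ are within $O(N^{-4})$ in total variation. Under both, $\|F\|_{L^2}\le3N^2$. The two expectations of $F$ therefore differ by $O(1)$. ∎

*Proof (Theorem 3.1).* We use the original coordinates. Give $\mathbb R^N$ the inner product $a^\top\hat\Sigma b$; all norms, distances and projections below refer to it. Let $H_A$ be the space of vectors supported on $A$, and let $a_A$ be the coordinate restriction of $a$. Put $\eta=1/(2L)$.

**Few directions are correlated with the outside.** The neighbours $\partial A_v$ of $A_v$ lie in the separators of its ancestors, so there are at most $(w+1)L$ of them. Let $Y\sim\mu$. The factorisation of $\mu$ makes $Y_{A_v}$ and $Y_{A_v^c}$ conditionally independent given $Y_{\partial A_v}$. Thus, for $a\in H_{A_v}$ and $b\in H_{A_v^c}$,
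$$(a^\top\Sigma b)^2\le\operatorname{Var}\big(\mathbb E[a^\top Y\mid Y_{\partial A_v}]\big)\;b^\top\Sigma b.$$

By Proposition 3.1, the first factor is a quadratic form in $a$ whose trace relative to $\Sigma$ is $O(wL\log^3N)$. It is therefore at most $(\eta/2)^2a^\top\Sigma a$ on a subspace of codimension $r_0=O(wL^3\log^3N)$. For $a$ in that subspace,
$$|a^\top\hat\Sigma b|\le\frac{\eta/2+\eta/4}{1-\eta/4}\,\|a\|\|b\|\le\eta\|a\|\|b\|.$$
By the min–max principle, the orthogonal projection from $H_{A_v}$ to $H_{A_v^c}$ has at most $r_0$ singular values above $\eta$.

Let $E_v\subseteq H_{A_v}$ be the span of the corresponding singular vectors. Let $\Pi_v$ project onto the orthogonal complement of $E_v$ in $H_{A_v}$, and set $q_v(a)=\|\Pi_va_{A_v}\|^2$. At the root, $q_v(a)=\|a\|^2$. Expanding in singular vectors shows that
$$(1-\eta^2)\,q_v(a)\le\operatorname{dist}(a_{A_v},H_{A_v^c})^2\le\|a\|^2.\tag{12}$$

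**The recursion.** Let $v',v''$ be the children of $v$; empty children contribute nothing. Put
$$F_v=E_v+E_{v'}+E_{v''}+H_{B_v},\qquad p_v(a)=q_v(a)-\operatorname{dist}(a_{A_v},F_v)^2.$$
Then $p_v(a)$ is the squared norm of the projection of $a_{A_v}$ onto the orthogonal complement of $E_v$ in $F_v$. It is a positive semi-definite form of rank at most $2r_0+w+1$, it involves only the coordinates in $A_v$, and $p_v\le q_v$.

Modulo $F_v$, the vector $a_{A_v}$ equals $\Pi_{v'}a_{A_{v'}}+\Pi_{v''}a_{A_{v''}}$. The inner product of these two summands is at most $\eta$ times the product of their norms. Hence
$$q_v\le p_v+(1+\eta)(q_{v'}+q_{v''}).$$
Iterating from the root gives $\|a\|^2\le(1+\eta)^L\sum_vp_v(a)\le2\sum_vp_v(a)$.

Let $\Lambda$ be the matrix of $4\sum_vp_v$, so that $\Lambda\succeq2\hat\Sigma\succeq\Sigma$. Form $W$ by concatenating minimal-rank square roots of the forms $4p_v$.

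**The local bounds.** The sets $A_v$ in one generation are disjoint and pairwise non-adjacent. The clique $\bar S_c$ therefore meets at most $L$ sets $A_v$ in total. This gives $r\le L(2r_0+w+1)$. For $a$ supported on $\bar S_c$, (12) gives
$$a^\top\Lambda a\le4L\cdot\tfrac43\|a\|^2\le7L\,a^\top\Sigma a.\qquad∎$$

## Appendix G: Proofs of Proposition 4.1 and Theorem 4.1

*Proof (Proposition 4.1).* The estimate (2) is unbiased. For $Y\sim\mu$, put
$$\zeta=\Sigma^{-1/2}(\xi(x)-\mathbb E\xi)=\mathbb E\big[\Sigma^{-1/2}(Y-\mathbb EY)\mid x\big].$$
We claim that $|\zeta|^2\lesssim d\lambda^3$ except with probability $O(Ne^{-\lambda})$.

Let $x^*$ minimise $\sum_cU_c$, and choose subgradients $g_c$ there that sum to zero. Define
$$D_c(x)=U_c(x)-U_c(x^*)-\langle g_c,x-x^*\rangle\ge0,\qquad D=\sum_cD_c,$$
so that $f\propto e^{-D}$. Convexity gives $D((x+x^*)/2)\le D(x)/2$. A change of variables then gives
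$$\mathbb Ee^{D/2}\le2^d,\qquad\text{and hence}\qquad\mathbb ED\le2d.\tag{13}$$

An invertible affine change of coordinates replaces $s_c$ by $D_c+e_c$ and leaves $|\zeta|$ unchanged. Call $c$ *light* if $\mathbb ED_c\le1$. At most $2d$ indices are not light. For light $c$, the variable $D_c+e_c$ is non-negative and log-concave with mean at most two, so $D_c$ has an exponential tail. By (13),
$$\sum_{\rm light}\mathbb ED_c^2\lesssim d\lambda,\qquad\text{and}\qquad\sum_{\rm light}(D_c-\mathbb ED_c)^2\lesssim d\lambda^2$$
except with probability $O(Ne^{-\lambda})$.

Let $Y_1$ be the standardised vector formed from $x$ and the non-light coordinates. It has dimension at most $3d$. Let $Y_2$ hold the centred light coordinates, and put $\Gamma=\operatorname{Cov}(Y_2,Y_1)$. The light slacks are independent of $Y_1$. Hence $\|\Gamma\|_F^2\le\sum_{\rm light}\operatorname{Var}D_c\lesssim d\lambda$. Also $Y_2-\Gamma Y_1$ is uncorrelated with $Y_1$ and has covariance at least $I$. It follows that
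$$|\zeta|^2\le|\mathbb E[Y_1\mid x]|^2+2\sum_{\rm light}(D_c-\mathbb ED_c)^2+2|\mathbb E[\Gamma Y_1\mid x]|^2.$$

Each coordinate of $Y_1$ or $\Gamma Y_1$ is centred and log-concave. By (A1) and Jensen's inequality, its conditional mean is at most $O(\lambda)$ times its standard deviation, except with probability $e^{-\lambda}$. A union bound proves the claim.

Now whiten (2) by $\Sigma$, and truncate each random summand at norm $O(d\lambda^3)$. This changes the sum with probability $O(mNe^{-\lambda})$. By Cauchy–Schwarz, it changes the mean by $O(N^{3/2}e^{-\lambda/2})$. The truncated summands are positive semi-definite with mean at most $I$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation above $1/(16L)$ by $2N\exp\{-\Omega(m/(d\lambda^3L^2))\}$. Take $m$ to be a large multiple of $d\lambda^4L^2$. ∎

*Proof (Theorem 4.1).* The added potentials vanish on $[-R_1,R_1]^d$, which has $f$-probability at least $1-\varepsilon/(4n)$. They therefore change $f^{\otimes n}$ by at most $\varepsilon/4$. They do not change $w$, and they at most double $\sum_cd_c^2$.

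**Initialisation.** At the initial value $\beta_0$,
$$\Big(1-\frac1{2d}\Big)\frac{|x|_1}{dR_1}-1\le\beta_0\big(U(x)-U(0)\big)\le\Big(1+\frac1{2d}\Big)\frac{|x|_1}{dR_1}.$$
So the rejection sampler in Step 1 is exact and accepts with probability at least $1/(3e)$. The lower inequality, together with (13) applied to $\beta U$, shows that every tempered model satisfies Condition 2.1 with $R$ replaced by $M_0^{O(1)}\le M$.

**Tempering.** Suppose the stream consists of independent draws from $f^{(\beta)}$. By (A4), the variable $\chi=(\beta'-\beta)(U(X)-\mathbb EU(X))$ satisfies $\mathbb P(|\chi|>t)\le2e^{-4\lambda t}$. Except with probability $2e^{-2\lambda}$, its value $\chi_0$ at the reference draw has $|\chi_0|\le1/2$.

The acceptance probability is then proportional to $e^{-\chi}$ on $\{\chi\ge-1/2\}$, and its mean is at least $1/8$. Moreover $\mathbb E[e^{-\chi};\chi<-1/2]\lesssim e^{-\lambda}$. Given $X_0$, the accepted draws are thus independent and each is within $O(e^{-\lambda})$ of $f^{(\beta')}$. At least $2m+1$ are accepted except with probability $e^{-\Omega(m)}$.

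**Total error and cost.** There are $\tilde O(\sqrt d)$ stages, and so $n+\tilde O(d^{3/2})$ calls to Algorithm 1. Ignore the cost cap for the moment. Construct an ideal run by replacing each output with the independent draw $Y'$ of Theorem 2.2, and each accepted draw with a maximally coupled exact one. At every stage, the starting point has the extended target law and is independent of $W$.

By a union bound, there is an event of probability at least $1-M^{-1/2}$ on which the two runs agree, all the events $\mathcal G$ occur, and every covariance estimate is accurate. Theorems 2.2 and 3.1 bound the expected costs on this event by (a) and (b).

With the cap in force, the complementary event adds at most $M^{-1/4}$ to any expected cost. By Markov's inequality, the cap interrupts a successful run with probability at most $\varepsilon/4$. The total variation error is at most $\varepsilon/4+M^{-1/2}+\varepsilon/4\le\varepsilon$. ∎

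## Appendix H: Proof of Theorem 4.2

Put $k=d_c$, $t^2=6\log(2nk)$ and $\delta=t^{-2}$. By hypothesis, $k/t^6$ exceeds a large constant. Let $Q$ be the standard Gaussian upper tail function. We use that $Q(u)e^{u^2/2}$ decreases for $u>0$, and that $Q(t+O(1/t))$ is comparable to $Q(t)$.

**The random model.** Let $\mathcal A$ be a Poisson process on $\mathbb R^k$ with intensity $m\,\mathcal N(0,I/k)$. Here $mQ(t)=\eta k\delta^2$ for a small absolute constant $\eta$, so $m\le e^{t^2}$. Define
$$g(z)=\max_{\alpha\in\mathcal A\cup\{0\}}|\langle\alpha,z\rangle|,\qquad U_c(z)=\sqrt k\,|z|+k^2(g(z)-t)_+.$$
For $c'\ne c$, let $U_{c'}=\sum_{i\in S_{c'}\setminus S_c}|x_i|$. Then $x_{S_c}$ has density $\pi\propto e^{-U_c}$.

Call $\mathcal A$ *typical* if it has at most $2m$ points, all of norm at most $1+\delta$. Since $m$ is large and $me^{-k\delta^2/2}$ is small, this has probability at least $0.98$.

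Let $\rho\propto e^{-\sqrt k|z|}$ be a probability density. Stirling's formula and $\sqrt k|z|\le(k+|z|^2)/2$ give $\rho\ge\gamma/2$. Šidák's (1967) inequality states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For typical $\mathcal A$ and small $\eta$, it gives
$$\gamma(g\le t)\ge\big(1-2Q(t/(1+\delta))\big)^{2m}\ge e^{-k\delta^2/4}.$$
Consequently
$$\pi\le2e^{k\delta^2/4}\,e^{-k^2(g-t)_+}\rho.\tag{14}$$
Under $\rho$, the variable $\sqrt k|z|$ is Gamma$(k,1)$ and the direction of $z$ is uniform. Thus (14) gives $\mathbb E_\pi|z|^2\lesssim k$, and Condition 2.1 holds with $R=O(d^2)$.

**What correct draws must satisfy.** Call $(z_1,\dots,z_n)$ *valid* if, for all $i$ and all $j\ne i$,
$$|z_i|\ge(1-\delta)\sqrt k,\qquad\langle z_i,z_j\rangle\le\tfrac12|z_i||z_j|,\qquad g(z_i)\le(1+\delta)t.$$
For independent draws from $\pi$, (14) bounds the three individual failure probabilities by $2e^{k\delta^2/4}$ times $e^{-k\delta^2/2}$, $e^{-k/8}$ and $e^{-k^2/t}$ respectively. Exact draws are therefore valid with probability at least $0.99$. Hence, with probability at least $0.48$, $\mathcal A$ is typical and the $S_c$-components of the algorithm's output are valid.

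Put $t'=t(1+\delta)/(1-\delta)$. Validity forces $\mathcal A$ to avoid the set
$$\mathcal D=\bigcup_{i\le n}\{\alpha:\sqrt k\langle\alpha,z_i\rangle>t'|z_i|\}.$$
Each half-space has intensity $mQ(t')$. Under the angle condition, each pairwise intersection has intensity at most
$$mQ(2t'/\sqrt3)\le e^{-t^2/6}mQ(t')\le mQ(t')/n.$$
By Bonferroni's inequality, $\mathcal D$ then has intensity at least $\mathfrak m:=nmQ(t')/2\gtrsim nk/t^4$.

**What evaluations reveal.** Answer a query at $z\ne0$ by exposing $\mathcal A$ on $\{\alpha:|\langle\alpha,z\rangle|\ge u\}$, decreasing $u$ from infinity until a point is met or $u=0$. This determines $U_c(z)$ and a subgradient. A query at zero reveals nothing. Given the past, the newly exposed intensity is stochastically at most a standard exponential variable. On the unexposed region, $\mathcal A$ remains Poisson with its original intensity.

During the first $\mathfrak m/40$ queries, the exposed intensity exceeds $\mathfrak m/2$ with probability at most $0.05$. Suppose it does not, and the algorithm has stopped with an output satisfying the norm and angle conditions. Then $\mathcal A$ avoids $\mathcal D$ with conditional probability at most $e^{-\mathfrak m/2}\le0.01$.

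So, with probability at least $0.42$, $\mathcal A$ is typical and the algorithm evaluates $f_c$ more than $\mathfrak m/40$ times. Averaging over $\mathcal A$ gives a typical model on which the expected number of evaluations is $\Omega(nk/t^4)$. ∎
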